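# A Time–Memory Trade-off for Concurrent Bounded Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

A queue of capacity $C$ with $w$-bit elements needs $C$ words of $w$ bits; any further $X$ words are its *overhead*. Aksenov, Koval, Kuznetsov, and Paramonov studied the overhead needed by $T$ threads and asked whether minimal overhead is compatible with constant time per operation.

We prove that every deterministic linearizable bounded queue with amortized step complexity $t$ satisfies $t\cdot(X+1)\cdot w=\Omega(T)$, provided that $C\ge5$ and $w\ge c\log(C+T)$ for a constant $c$. The algorithm may encode elements arbitrarily and may use LL/SC, fetch-and-add, or any other single-word read-modify-write instruction. For $2\le X\le T$, we also give a lock-free queue with overhead $O(X)$ and amortized step complexity $O((T/X)\log^5X)$, assuming that its counters do not overflow. It uses CAS and LL/SC and requires $C\ge X^2$. With a single producer, CAS suffices and $C$ is arbitrary. In these ranges the two bounds match up to a factor $O(w\log^5X)$.

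## 1 Introduction

Designers of concurrent ring buffers face a familiar choice. A small queue can be built from an array, two counters, and a retry loop, but then one successful operation may force every other thread to start over. Queues that distribute work by fetch-and-add [14, 16] or by combining [15] try to avoid these retries, and they use considerably more memory.

Aksenov et al. [3] began the systematic study of this extra memory. They give an $\Omega(T)$ lower bound for algorithms that use compare-and-swap (CAS), keep values apart from metadata, and behave independently of the values they store. They also show that the bound is sensitive to its assumptions: with load-link/store-conditional (LL/SC), or with distinct elements, constant overhead suffices. Their general algorithm has overhead $O(T)$ and spends $\Theta(T)$ steps even on an uncontended operation. They leave open whether a memory-optimal queue can run in constant time.

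This paper asks: **how much memory does a fast bounded queue need, if it may use any single-word instruction and any encoding?**

**Our contribution.** We show that the product of time and overhead must grow linearly with the number of threads. Below, $c$ is a sufficiently large absolute constant and logarithms are binary. Section 3.2 gives the model.

**Theorem 1.** *Let $C\ge5$ and $w\ge c\log(C+T)$. Consider a deterministic $T$-thread queue of capacity $C$ with $w$-bit elements, implemented in $C+X$ words of $w$ bits from arbitrary single-word read-modify-write instructions and LL/SC. Suppose that, in executions with at most $c(C+T)^2$ operations, it is linearizable and has amortized step complexity $t$. Then*
$$t\cdot(X+1)\cdot w\ \ge\ T/675 .$$
*This holds even if only one thread enqueues.*

One might expect helping to be useless until every thread has a slot of its own. In fact, a fraction of that memory already gives a nearly proportional speedup.

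**Theorem 2.** *Let $2\le X\le T$, $N\ge C+T$, and $w\ge c\log N$. For executions with at most $N$ operations, there is a deterministic linearizable lock-free queue of capacity $C$ with $w$-bit elements, overhead $O(X)$ words, and amortized step complexity $O((T/X)\log^5X)$, in each of the following cases:*

1. *any thread may enqueue, $C\ge X^2$, and reads, CAS, and LL/SC are available;*
2. *only one thread enqueues, $C$ is arbitrary, and reads, writes, and CAS are available.*

For example, let $T^2\le C\le T^{O(1)}$, and let $w$ be a large constant times $\log T$. Then, for every overhead $X$ between a large constant and $T$, the optimal amortized step complexity in executions of polynomial length is $T/X$ up to polylogarithmic factors.

**Practical impact.** Under the assumptions of Theorem 1, an array of full-width elements with a constant number of counters has executions that cost $\Omega(T/w)$ steps per operation. Replacing CAS by fetch-and-add, or by a single-word instruction yet to be designed, cannot remove them. This concerns adversarial schedules and does not predict typical throughput.

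**Theoretical impact.** Theorem 1 needs none of the structural restrictions of [3], and it covers LL/SC. In particular, constant time requires $(X+1)w=\Omega(T)$ bits. In the two cases of Theorem 2, overhead $O(T)$ is compatible with $O(\log^5T)$ amortized steps. We do not settle whether it is compatible with $O(1)$ steps.

## 2 Time versus Memory: The Intuition

### 2.1 Retrying Leaves No Debts

In a retry loop, a dequeuer reads the first element and then tries to advance the head by CAS. It already holds its result when it succeeds. If it stalls afterwards, the queue owes it nothing. The price is that each success can waste $T-1$ other attempts.

### 2.2 Tickets and Helping Create Debts

Suppose instead that a dequeuer takes a ticket by fetch-and-add, or that a helper removes an element for it. If the dequeuer now stalls, its result must be kept until it wakes up. Meanwhile, the queue must still accept $C$ arbitrary elements, so the result has to fit in the overhead.

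An algorithm might let the dequeuer read candidate elements in advance and record only which one it received. This makes the debt smaller, which is why our lower bound counts bits.

### 2.3 Debts Can Be Shared

Dequeue operations have no arguments. If $2K$ of them are pending when an element is removed, any of them may return it. The queue can therefore owe one element to the whole group and let the members race for it. Keeping such a debt unpaid requires stalling the entire group, so only $O(T/K)$ debts exist at once. Each race wastes $O(K)$ attempts. Theorem 2 follows this plan with $K$ roughly $T/X$.

## 3 Time versus Memory: The Lower Bound

### 3.1 The Lower Bound: Proof Overview

We run a group of about $T/((X+1)w)$ dequeuers against one producer. We let the dequeuers proceed until each is about to make a designated element unavailable. The producer then adds two new elements and removes the designated one itself, and every dequeuer takes its delayed step. If one of the new elements is still available, we repeat. Each repetition costs a step of every dequeuer and only a constant number of operations.

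The algorithm can interrupt this schedule, but only by offering a *fork*: a few continuations that it will later have to tell apart. We then stall the group and start again with a new one. After many forks, we fill the queue, leaving only the overhead to remember which continuations occurred. When the stalled threads resume, an element is lost or is returned wrongly.

### 3.2 Model

**Threads and steps.** There are $T$ deterministic asynchronous threads with unlimited private memory, which is not counted. Shared memory has $C+X$ words of $w$ bits. In a read-modify-write *step*, a thread chooses a word and a function $f$, learns the content $z$ of the word, and replaces it by $f(z)$. This includes reads, writes, CAS, swap, and fetch-and-add.

A step may also be an LL, which reads a word and links the thread to it, or an SC, which stores a value if that link is intact and reports whether it did. All links to a word are broken when its content changes or an SC on it succeeds. A thread may hold many links.

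**Bounded queue.** Elements are arbitrary $w$-bit strings. An enqueue appends its argument and returns `true`, unless the queue has $C$ elements, in which case it returns `false`. A dequeue removes and returns the oldest element, or returns $\bot$ if there is none. The queue is initially empty, and implementations must be linearizable [11]. Every operation takes at least one step. In the lower bound, we place its invocation at its first step and its response at its last.

**Time.** The *amortized step complexity* is $t\ge1$ if every execution with $n$ invoked operations has at most $tn$ steps. This implies lock-freedom; in particular, an operation that runs alone terminates. To cover algorithms with finite counters, we impose these requirements only up to the stated number of operations.

### 3.3 Auxiliary Notions

Fix an implementation as in Theorem 1, and set
$$m=15(X+1)w,\qquad G=\left\lfloor\frac{T-2}{2m}\right\rfloor .$$
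We must prove $t\ge T/(45m)$. This is trivial if $G=0$, so assume $G\ge1$. Then $X<T\le5mG$.

We use one *producer*, $m$ groups of $G$ *consumers*, and $mG+1$ *readers*. Only the producer enqueues. An idle consumer starts a new dequeue when scheduled, so its next step is always defined. A thread *drains* the queue by running dequeues alone until one returns $\bot$.

Choose disjoint sets of values $V_1,\dots,V_m$, each of size $2^{\lceil w/2\rceil+2}+2T+1$. By the assumption on $w$, together they contain at most a $1/(2C)$ fraction of all values. A sequence of $C$ values is *admissible* if it avoids these sets. There are at least $2^{Cw-1}$ admissible sequences.

Our executions begin with at most $m$ *stages*. A *branch* for stage $j$ extends the preceding stages by at most $13T$ operations of the producer and group $j$. Its enqueues succeed and have distinct arguments from $V_j$, and it ends with a drain by the producer. A value is *taken* in a branch if it is enqueued there but is not returned to the producer.

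**Definition.** A *fork* is a set of branches for the same stage, extending the same execution, of one of two types.

* **Type I.** There are two branches in which the consumers take the same sequence of steps with the same results. Some value $x$ is taken in exactly one of them.
* **Type II.** There are four branches $B_{ab}$, $a,b\in\{0,1\}$. After a common prefix, a consumer $p$ takes $a$ steps, another consumer $q$ takes $b$ steps, and the producer drains. The steps of $p$ and $q$ access different words, and neither is an LL. Some value $x$ is taken in $B_{10}$ and $B_{01}$, but not in $B_{00}$.

After the last stage, consumers start no new operations. We now describe how to make the shared memory forget almost everything about the stages.

A reader *decodes* a sequence $v$ from a memory state $S$ if its drain, started in its initial local state on $S$, returns exactly $v$. Each pair of a reader and a state decodes at most one sequence. By averaging, some admissible $v^*$ is decoded from at most $2T\cdot2^{Xw}$ states. Fix this $v^*$.

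**Lemma 3.** *After the stages, any number of times and for any admissible $v$, the producer and the readers can bring the memory to a state from which some reader decodes $v$. Consumers may finish pending operations between these* fills.

*Proof.* The producer drains and enqueues $v$. If the first unused reader would now decode $v$, stop without running it. Otherwise let that reader drain, let the producer enqueue $v$ again, and repeat.

An unsuccessful reader obtains a proper subsequence of $v$. In any linearization, a missing element is removed by a consumer's dequeue left pending from the stages. There are at most $mG$ such dequeues. Hence at most $mG$ readers are used over all fills together, and an unused one always remains. ∎

**Lemma 4.** *Using at most $C+1$ fills, one can reach a state from which $v^*$ is decoded and in which consumers have intact links to at most $X$ words.*

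*Proof.* Let $J$ be the set of words that have not changed at any time since the procedure began. If $|J|>X$, some admissible fill changes a word of $J$. Otherwise every admissible sequence would be decoded from a state that agrees with the current one on $J$, and there are at most $T\,2^{(C-1)w}<2^{Cw-1}$ such sequences.

After at most $C$ fills, $|J|\le X$. All consumer links outside $J$ are broken. Finish with a fill for $v^*$. ∎

We call this procedure a *checkpoint*. Its *record* consists of the final memory state and a summary of the links held by consumers that have not been resumed since their stage. For every word to which such a consumer has an intact link, the summary names the one whose intact link is oldest. The number of possible records is at most
$$2T\,2^{Xw}\cdot\big((C+X)T+1\big)^X\le2^{(2X+1)w}. \tag{1}$$

Every execution below consists of at most $m$ branches, at most three checkpoints, and possibly a further drain. It has $O((C+T)^2)$ operations, so the hypotheses of Theorem 1 apply to it.

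### 3.4 The Lower Bound: Complete Proof

We first show that an implementation cannot offer a fork at every stage.

**Lemma 5.** *There is no tree of executions, rooted at the empty execution and with all leaves at depth $m$, in which the children of every internal node are given by the branches of a fork.*

*Proof.* Suppose there is one. Extend each leaf by three *waves*, each preceded by a checkpoint. The second wave resumes the consumers $p$ of the Type II forks on the path to the leaf. The third resumes the consumers $q$ of those forks. The first resumes all other consumers. Within a wave, consumers are ordered by group and then by identifier, and each runs alone until its pending operation, if any, returns.

At the end all operations are complete. Call the three checkpoint records the *transcript* of the leaf.

Fix a node whose fork belongs to stage $j$ and has distinguished value $x$. Call the consumers of groups $1,\dots,j$ *early*. Below any branch of this fork:

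> (∗) If $x$ is taken in the branch, exactly one early consumer returns $x$. Otherwise none does.

Indeed, $x$ is enqueued at most once in the entire execution. If it is taken, it is removed before the $\bot$ that ends the branch, by an operation invoked before that response. This operation belongs to an early consumer. If $x$ is not taken, it is either never enqueued or returned to the producer.

We claim that no transcript occurs below all children of the node. Suppose one does, and pick a leaf with that transcript below each child.

In these executions, each wave starts from the same memory state. The early consumers still awaiting resumption also have the same intact links. To see this, consider a word. If the record names no early consumer for it, none of them has an intact link to it. If it names an early consumer $r$, exactly those whose last LL on the word is no earlier than that of $r$ have one. The sequence of LL steps in the first $j$ stages by consumers is the same in all the chosen executions, so these sets agree.

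In each wave the early consumers run first. For a Type I fork, they have the same local histories in both branches. They therefore behave identically in the waves and return the same values, contradicting (∗).

For a Type II fork, the same reasoning applies to all early consumers except $p$ and $q$. By (∗) for $B_{00}$, none of these others returns $x$ in any of the four executions. Since the two steps access different words, the local history of $p$ depends only on $a$, and that of $q$ only on $b$. Each is the last early consumer in its wave. Thus whether $p$ returns $x$ depends only on $a$, and whether $q$ does depends only on $b$.

By $B_{00}$, neither returns $x$ when its bit is $0$. By $B_{10}$ and $B_{01}$, each returns $x$ when its bit is $1$. So both return $x$ below $B_{11}$, contradicting (∗). This proves the claim.

Now walk from the root to a leaf, choosing children uniformly at random. A fixed transcript is excluded by at least one of the at most four children of every node, so it has probability at most $(3/4)^m$. By (1) and $(4/3)^{15}>2^6$,
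$$1\le2^{3(2X+1)w}(3/4)^m<2^{3(2X+1)w-6(X+1)w}<1,$$
a contradiction. ∎

Next we show that the absence of a fork is expensive. A branch is *$h$-costly* if it has at least $Gh$ steps and at most $4h+G+8$ operations.

**Lemma 6.** *After any sequence of $j-1<m$ branches, there is either a $T$-costly branch for stage $j$, or a fork whose branches are all $h$-costly for some $0\le h<T$.*

*Proof.* At a point where the producer is idle, call a value *present* if a drain by the producer would return it.

The producer first enqueues a value $x\in V_j$. If $x$ is not present, we have a Type I fork: one branch enqueues $x$ and drains, and the other only drains. Otherwise we call $x$ *protected* and perform phases of the following form. Each begins with the protected value $x$ present.

**First step.** While some consumer of group $j$ has a next step after which $x$ is still present, execute that step. We show below that this loop ends. When it does, the next step of each consumer would make $x$ not present. None of these steps is an LL, since an LL cannot affect the producer's drain.

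**Second step.** If two of these steps access different words, they give a Type II fork, and we stop. Otherwise they all access one word $\ell$.

**Third step.** For each pair $y<y'$ of unused values in $V_j$, consider the extension $E_{y,y'}$ in which the producer enqueues $y$ and $y'$ and then dequeues until it receives $x$ or $\bot$.

If it receives $\bot$ for some pair, that extension is a branch in which $x$ is taken. Together with the branch that drains without enqueueing the pair, it forms a Type I fork, and we stop. Otherwise the producer receives $x$ for every pair. By FIFO order it has not yet received $y$ or $y'$.

**Fourth step.** Let $F_{y,y'}$ extend $E_{y,y'}$ by one step of each consumer of the group, in a fixed order. If $y$ or $y'$ is present after some $F_{y,y'}$, execute that extension and make that value the protected one. This completes the phase.

Otherwise both values are taken when $F_{y,y'}$ is followed by a drain, for every pair. The results of the $G$ consumer steps depend only on the content of $\ell$ after $E_{y,y'}$ and on whether the producer broke the links to $\ell$. This leaves at most $2^{w+1}$ possibilities. At least $2^{\lceil w/2\rceil+2}$ values are unused, so there are more than $2^{w+1}$ pairs, and two of them give the same results. A value that belongs to only one of these two pairs is taken in only one of the two branches. This is a Type I fork, and we stop.

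If $T$ phases complete, we end the branch with a drain.

All these enqueues succeed. When a new pair is enqueued, the producer has already removed the preceding protected value, if there is one. The queue can contain only the other member of that value's pair, the current pair, and the new pair. These are at most $5\le C$ elements.

We next show that, at any point of the schedule where the protected value is present, no consumer of the group has returned $\bot$. Append a drain, and let $x_0,\dots,x_k$ be the values protected so far. The producer's dequeue of $x_i$ begins after its enqueue of $x_{i+1}$ returns, and it dequeues $x_k$ in the appended drain. In every linearization, the queue is therefore nonempty between the enqueue of $x_0$ and the dequeue of $x_k$. Every completed operation of the group lies between these two.

Finally, suppose $h$ phases have completed. They contain at least $Gh$ steps. There are at most $2h+3$ enqueues in the stage, and hence at most $2h+3$ dequeues that return a value. The producer receives $\bot$ at most twice. Each consumer takes at most one step after the last point covered by the preceding paragraph, so it has at most one operation that is pending or returns $\bot$. The total is at most $4h+G+8\le13T$ operations.

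This count also holds throughout the loop of the first step. Since the amortized step complexity is finite, that loop ends. ∎

*Proof of Theorem 1.* Starting from the empty execution, apply Lemma 6, and apply it again below every branch of every fork, down to depth $m$. By Lemma 5, some application yields a $T$-costly branch.

The resulting execution consists of at most $m$ branches. They are $h_1$-costly, $h_2$-costly, and so on, where $h=\sum_jh_j\ge T$. The execution has at least $Gh$ steps. Since $mG\le T/2$, it has at most $4h+m(G+8)\le9h$ operations. Hence $t\ge G/9\ge T/(45m)$. ∎

### 3.5 The Upper Bound

**Algorithm overview.** The elements live in an array of exactly $C$ words. Operations reach it through a small number of *ports*, each holding one request at a time. A combining tree orders the requests, and any thread can complete any request in polylogarithmically many steps. The difficulty is that a port must be reusable while a thread that used it is stalled.

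An enqueuer deposits its value in a port shared with a few other threads. The deposit stays until it is enqueued or its owner withdraws it. An owner that finds the port reused therefore knows that it succeeded, and no response has to be stored.

Dequeuers share their debts as in Section 2.3. They cannot wait for a group to assemble, so they climb a second tree. Whenever $2K$ of them are at one node, they become a *cohort* and receive a port. The cohort performs $K$ dequeues, one at a time, and its members race for each result. The remaining $K$ members then start again. A dequeuer that reaches the top uses an ordinary retry loop, where it has fewer than $2K$ fellow climbers. Every unfinished cohort retains more than $K$ threads, which bounds the memory.

**Implementation details.** Appendix A gives the algorithm and proves Theorem 2.

## 4 Related Work

The closest work is that of Aksenov et al. [3]. We use their notion of overhead and their idea of filling the queue while threads are paused. The two lower bounds are formally incomparable. Theirs counts value-locations of restricted algorithms and does not depend on time. Ours counts bits of unrestricted algorithms as a function of time.

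Fich, Hendler, and Shavit [9] prove linear space bounds for wait-free objects built from conditional primitives. Aghazadeh and Woelfel [2] prove time–space trade-offs for ABA detection from bounded registers and CAS objects. These results concern total space and do not allow fetch-and-add. Jafarizadeh [13] determines how many buffers paused writers can block in a particular CAS publication model.

Among time bounds for queues, that of Ellen, Hendler, and Shavit [7] allows arbitrary read-modify-write instructions but counts memory stalls. Dhulipala, Kripner, and Žužić [6] give a linear step bound for historyless primitives. David's single-producer queue [5] takes constant time using fetch-and-increment, swap, and unbounded memory, which shows why a bound like Theorem 1 must involve memory.

Censor-Hillel, Petrank, and Timnat [4] show that wait-free queues built from reads, writes, and CAS must use helping. Lemma 5 can be read as a memory cost of helping. Our use of threads poised on a common word follows Herlihy's critical-configuration arguments [10], and the treatment of Type II forks is a rectangle argument in the style of communication complexity.

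Our ordering tree, with its blocks of prefix sums and binary searches, is adapted from the polylogarithmic queue of Naderibeni and Ruppert [15], which builds on [1, 8]. Their queue has a leaf for every thread and stores metadata for every element. Round-robin helping goes back to [10]. The baskets queue [12] exploits the freedom to reorder concurrent enqueues, whereas cohorts exploit the interchangeability of concurrent dequeues. To our knowledge, the fork argument and the use of cohorts to bound the number of stored responses are new.

## 5 Discussion

For deterministic bounded queues built from single-word instructions, overhead $X$ forces $\Omega(T/((X+1)w))$ amortized steps under the assumptions of Theorem 1. In the two cases of Theorem 2, this is optimal up to a factor $O(w\log^5X)$.

Besides that factor, several questions remain. With many producers, our algorithm uses LL/SC and needs $C\ge X^2$, and we do not know whether either condition is necessary. The lower bound does not cover randomized algorithms or instructions that access several words. It also uses FIFO order to replace the protected element without emptying the queue, so stacks need another argument.

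## Appendix A: A Queue with Tunable Overhead

Let $Y$ be the largest power of two not exceeding $\max(2,X/\log^2X)$, and let $K=\lceil T/Y\rceil$. Divide the threads into $Y$ *teams* of at most $K$ threads. The elements are stored in an array $A[0..C-1]$. Every control word holds $O(1)$ fields of $O(\log N)$ bits and never returns to an earlier value. We describe case 1 of Theorem 2 first; Section A.4 treats case 2.

**Ports.** There are $2Y$ enqueue ports and $2Y\log Y$ dequeue ports, $P$ in total. Port $\pi$ has a data word `cell[π]` and a control word `desc[π]`, which includes a request count `s` and a status. A request is *posted* by incrementing `s` and setting the status to `open`. The next change to the descriptor *closes* it by setting the status to `ok` or `fail`. The argument of an enqueue request is the content of the cell.

**Ordering requests.** The ports are the leaves of a binary *ordering tree* of height $O(\log P)$. Enqueue ports lie under the left child of the root and dequeue ports under the right. Let $p_v$ be the number of ports under node $v$.

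Each node has a sequence of requests. At a leaf these are the posted requests. An internal node extends its sequence by *installing blocks* $1,2,\dots$ after an empty block $0$. A block appends the next requests of the left child and then those of the right child. It stores its number `b` and the total number of requests taken so far from each child. The latest block is in `last[v]`. Earlier blocks are copied to a ring of $2p_v+1$ words, whose initial entries have number $-1$.

A root block may also begin with one *direct dequeue*, which belongs to no port. Applying the root's sequence to a sequential queue of capacity $C$ determines which operations succeed. Number the successful enqueues, and separately the successful dequeues, by *positions* $0,1,\dots$, and denote them $\mathrm{enq}(i)$ and $\mathrm{deq}(i)$. A root block additionally stores their totals `tail` and `head`, and a bit saying whether it has a successful direct dequeue. Within a block, the successful requests of each type form a prefix. Two consecutive root blocks therefore determine the outcome and position of every request in the second.

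To *locate* a request at a node, by its index or its position, we binary search the latest $2p_v+1$ blocks. An overwritten block is treated as too early. The search succeeds only if it reads both the block containing the request and its predecessor. Repeating this along a path takes $O(\log^2P)$ steps and leads from a port's request to its outcome, or from a position to its port and request count.

```
fun refresh(v):
  e := last[v]
  z := ring[v][e.b mod (2p_v+1)]
  if z.b < e.b: CAS(that ring word, z, e)
  settle(port number (e.b mod p_v) under v)
  read the lengths of the children's sequences
  if there are new requests: CAS(last[v], e, next block)

fun serve(π):
  for each ancestor v of π, bottom-up: refresh(v); refresh(v)
  settle(π)

fun settle(π):
  d := desc[π]
  if d is open and its request is located at the root:
    if it has a position i: transfer(π, d, i)
    else: CAS(desc[π], d, d with status fail)

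fun finish(r):                    // r is enq(i) or deq(i)
  if r is located at a port π:    // not so for a direct dequeue
    d := desc[π]
    if d shows that r is open: transfer(π, d, i)

fun transfer(π, d, i):
  if π is an enqueue port:
    if i ≥ C: finish(deq(i-C))
    copy(cell[π], A[i mod C], π, d)
  else:
    finish(enq(i))
    copy(A[i mod C], cell[π], π, d)
  CAS(desc[π], d, d with status ok)

fun copy(src, dst, π, d):
  z := LL(dst); y := src
  if desc[π] = d and z ≠ y: SC(dst, y)
```

**Adding an element.** Each team has two enqueue ports, with *blank* values $\beta=0$ and $\beta=1$. A descriptor is `(g, s, status)`, where `g` counts *generations*. Initially it is `(0, 0, free)` and the cell is blank.

```
fun enqueue(y):
  π := a port of my team whose blank β differs from y
  s0 := desc[π].s; mine := none
  while true:
    d := desc[π]
    if mine ≠ none and (d.g > mine or d.status = ok): return true
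    case d.status:
      free: z := LL(cell[π])
            if desc[π] ≠ d: continue
            if z ≠ β: CAS(desc[π], d, (d.g, d.s+1, open))
            else if SC(cell[π], y): mine := d.g              // deposit
      open: serve(π)
      fail: if d.s = s0: CAS(desc[π], d, (d.g, d.s+1, open)) // repost
            else if mine = none: return false
            else if CAS(desc[π], d, (d.g, d.s, gone)): return false
      ok, gone:
            copy(the constant β, cell[π], π, d)
            CAS(desc[π], d, (d.g+1, d.s, free))
```

**Removing an element.** The *waiting tree* is a complete binary tree with one leaf per team. We call its root the *top*. Each node $u$ has fields `out`, `formed`, `name`, and `next`, initially $0,0,0,1$, stored in a word denoted `word(u)`. Siblings share this word. For an internal node $v$ with children $u,u'$, define
$$\mathrm{load}(v)=\mathtt{out}[u]+\mathtt{out}[u']-\mathtt{out}[v]-2K\cdot\mathtt{formed}[v].$$

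The fields of the top are stored in the root block of the ordering tree, so `word(top)` is `last[root]`. Ordinary refreshes preserve them. Below, a CAS on `word(top)` stands for a root refresh that uses the expected value as `e`, puts the new fields in its block, and attempts its CAS even if there are no new requests.

A direct dequeue is added to such a block. If `e.head < e.tail`, the thread first calls `finish(enq(e.head))` and reads its result from `A[e.head mod C]`. Otherwise its result is $\bot$.

An internal node $v$ with $Y_v$ leaves under it owns $2Y_v$ dequeue ports. We write `port(v,ν)` for the one numbered $\nu\bmod 2Y_v$. Its descriptor is `(name, served, s, status)`, initially `(-1, K, 0, idle)`. The port is *vacant* if `served = K`.

```
fun dequeue():
 start:
  u := my team's leaf
  while true:                                           // climbing loop
    a := word(u)
    if u is not a leaf and a.name[u] ≠ ν: break
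    if u is the top:
      if CAS(word(u), a, a with out[u]+1 and a direct dequeue):
        return its result
      continue
    v := parent(u); b := word(v)
    if load(v), computed from a and b, is less than 2K:
      if CAS(word(u), a, a with out[u]+1):              // move
        u := v; ν := b.name[v]
    else:
      π := port(v, b.name[v]); d := desc[π]
      if d.name < b.name[v]:
        CAS(desc[π], d, (b.name[v], 0, d.s, idle))      // reserve
      b' := b with next[v]+1
      if port(v, b.next[v]) is vacant:
        b' := b' with formed[v]+1 and name[v] = b.next[v]
      CAS(word(v), b, b')                               // form or skip
  π := port(u, ν)
  while true:                                           // cohort loop
    d := desc[π]
    if d.name ≠ ν or d.served = K: goto start
    case d.status:
      idle: CAS(desc[π], d, (ν, d.served, d.s+1, open))
      open: serve(π)
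      ok, fail:
        y := (cell[π] if d.status = ok, else ⊥)
        if CAS(desc[π], d, (ν, d.served+1, d.s, idle)): return y
```

A thread is *at* its leaf when it starts climbing, and a move takes it to the parent. An increment of `formed[v]` turns all threads at $v$ into a cohort, named by the old value of `name[v]`. From then on they are no longer at $v$, whether or not they have noticed. A cohort is *finished* once $K$ of its members have taken a result.

### A.1 Invariants

**Lemma 7.** *A request in block $j$ of an ordering-tree node $v$ is closed before block $j+2p_v$ is installed. When `settle` or `finish` returns, its request is closed, provided it had reached the root before the call. When `serve` returns, any request open at its port before the call is closed.*

*Proof.* Every block is copied to the ring before its successor is installed. Block $j-1$ and all later blocks therefore remain readable until block $j+2p_v$ is installed. Thus, as long as the first assertion holds, a search for a request that has reached the root fails only if the request is closed. This gives the assertion about `settle` and `finish`.

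We prove the first assertion by induction on installations. Let $r$ lie in block $j$ of $v$. We claim that $r$ reaches the root by the time block $j+p_v$ is installed. This is trivial at the root. Elsewhere, every block after block $0$ is nonempty. Among $r$ and the requests in the next $p_v$ blocks, two come from the same port. The earlier was closed, and so had reached the root, before the later was posted. Requests leave $v$ in order, so $r$ had reached the root too.

The installers of blocks $j+p_v+1,\dots,j+2p_v$ subsequently call `settle` on every port under $v$. By the induction hypothesis, $r$ is closed when the call on its port returns.

For `serve`, suppose that the request is in a child of $v$ and that both refreshes of $v$ fail their CAS. The thread that defeats the second read a block installed after the first began, and read the children afterwards. So the request is in $v$ in this case too. It therefore reaches the root before `settle` is called. ∎

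**Lemma 8.** *In each generation of an enqueue port, the cell starts blank and receives exactly one deposit before the status leaves `free`. It keeps that value until the status is `ok` or `gone`.*

*Proof.* We use induction on time. Every SC on the cell follows an LL made between two reads of the same descriptor $d$. Either $d$ is `free` and the LL saw $\beta$, or $d$ is `ok` or `gone` and the LL saw another value.

The descriptor leaves `free` only after a thread has seen a non-blank cell under $d$. It leaves `ok` or `gone` only after a thread has seen $\beta$, stored $\beta$, or lost its link to a store of $\beta$. In both cases, one successful SC occurs under $d$, and it breaks the link of every other SC prepared under $d$. ∎

**Lemma 9.** *The number of threads at an internal node $v$ of the waiting tree is $\mathrm{load}(v)\le2K$, and each has $\nu=\mathtt{name}[v]$. Every cohort has $2K$ members and has exclusive use of its port until it is finished.*

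*Proof.* We again use induction on time. A load computed from `a` and `b` is at most the true load when `b` is read. If it is $2K$ and the subsequent CAS on `word(v)` succeeds, nobody has left $v$ in between. So cohorts form only at load $2K$.

If a CAS incrementing `out[u]` succeeds, `word(u)` has not changed since `a` was read. The thread is therefore still at $u$. For a move to $v$, nobody has arrived at $v$ in this interval either. The computed load was then exact, and the load stayed below $2K$. No cohort formed at $v$ after `b` was read, so the thread has the correct name.

Suppose a port is vacant when its name $\nu$ becomes current. It can next change only by a reservation for $\nu$, and this happens before `next[v]` advances again. Descriptor names only increase, so no later reservation for $\nu$ succeeds.

When a thread tests the next port for vacancy, all names that have been current so far are thus already reserved. If its CAS succeeds, the tested port is still vacant as its name becomes current. Hence a reservation never overwrites an unfinished cohort. Only the cohort's members post requests and take results under its name. ∎

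### A.2 Progress Guarantee

**Cost of serving a request.** By Lemma 7, every open request that has reached the root lies in one of the latest $2P$ root blocks. Each root block has at most one request per port. If a chain of nested transfers finds $\mathrm{enq}(i),\mathrm{enq}(i-C),\dots,\mathrm{enq}(i-kC)$ open, then $kC\le2P^2$. Since $P=O(X)$ and $C\ge X^2$, the nesting depth is constant. So `refresh` takes $O(\log^2P)$ steps and `serve` takes $O(\log^3P)$.

Now fix an execution with $n$ operations.

**Enqueues.** An operation deposits at most once and reposts at most once. There are thus $O(n)$ enqueue requests and descriptor changes. By Lemmas 7 and 8, the descriptor changes during any two consecutive complete iterations that do not return. At most $K$ threads run `enqueue` on a port, so there are $O(nK)$ iterations.

**Cohort loops.** A finished cohort serves $K$ members and sends back $K$, so `start` is reached at most $2n$ times. Each cohort uses $2K$ of these starts and posts at most $K$ requests. There are therefore at most $n$ cohorts and at most $n$ dequeue requests.

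Every complete iteration that stays in the loop overlaps a descriptor change for that cohort. There are at most three such changes per request, and $2K$ members. This gives $O(nK)$ iterations.

**Climbing loops.** There are $O(n\log Y)$ moves. To count skips at $v$, divide the values of `next[v]` into consecutive windows of length $2Y_v$, starting from $0$. A value is skipped only if its port is occupied under a name from an earlier window. When the window began, that name was either current or belonged to an unfinished cohort.

Each unfinished cohort retains more than $K$ of the at most $KY_v$ threads under $v$. There are thus at most $Y_v$ such names. So the first window has no skips, every later window has at most $Y_v$, and every complete window has at least $Y_v$ formations. Skips are therefore no more numerous than formations.

Including root blocks, the words of the waiting tree change $O(n\log Y)$ times. During a complete iteration that does not break, `word(u)` or `word(v)` changes. If the thread is still at $u$ just before that change, charge the iteration to it. A word concerns at most two nodes and their four children, so by Lemma 9 each change receives at most $12K$ charges. Otherwise the thread has joined a cohort, and its next iteration breaks. There are thus $O(nK\log Y)$ iterations, each of $O(\log^2P)$ steps.

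Altogether, the amortized step complexity is $O(K\log^3P)=O((T/X)\log^5X)$, which implies lock-freedom. The overhead is dominated by the rings and is $O(P\log P)=O(Y\log^2Y)=O(X)$ words.

### A.3 Correctness

**Lemma 10.** *The result of $\mathrm{deq}(i)$ is the argument of $\mathrm{enq}(i)$. For a port request, it stays in the cell from the closing until the next posting.*

*Proof.* For an array index $k$, consider the list $\mathrm{enq}(k),\mathrm{deq}(k),\mathrm{enq}(k+C),\dots$. Regard a direct dequeue as closed when its block is installed. Call a request *active* from the time it has a position and its predecessor in the list, if any, is closed, until it is itself closed.

By Lemma 7 and the calls to `finish`, the list is closed in order, and every `copy` starts after its request becomes active. Requests that share an array word or a port are active at disjoint times.

We show by induction on time that an SC for a request succeeds only while the request is active, and that the destination is correct at its closing. While a request is active, its source holds the correct value $y$. This follows from Lemma 8 for an enqueue and from the induction hypothesis for a dequeue. Only copies for this request store to the destination during that time, and each copy that passes the descriptor test has read $y$.

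The thread that closes the request has seen $y$ in the destination, stored $y$, or lost its link to another store of $y$. So the destination holds $y$ at the closing. A copy whose SC comes later saw a different value while the request was active, and its link is broken.

A successful direct $\mathrm{deq}(i)$ reads the array after $\mathrm{enq}(i)$ is closed and before $\mathrm{enq}(i+C)$ has a position. It also reads the correct value. ∎

By Lemma 10, the root's sequence with the computed results is a legal sequential history. We assign its entries to operations as follows.

* A direct dequeue belongs to the thread that installed it.
* A dequeue request belongs to the member that takes its result. If nobody does, assign it to any member that has not returned. Such a member is still in that cohort, and each cohort has at most one such request, so no operation is used twice. All members were pending before the request was posted.
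* A successful enqueue request belongs to the depositor. A generation has at most one. Only the depositor can set `gone`, and only after a failure. It therefore returns `true` only after a successful request, and `false` only if its generation has none.
* Delete the failed enqueue requests, and put each operation that returns `false` at the place of the last failed request it observed. That request has count greater than `s0`, so it was posted after the operation began. The queue is full at that place, and these changes do not affect its contents.

Every completed operation now appears exactly once, with its actual response. Every listed operation appears in a root block installed during its own interval. The order therefore respects real time, which proves case 1 of Theorem 2.

### A.4 A Single Producer without LL/SC

Use one enqueue port. The producer reads the root block. If the queue is full, it returns `false` and is linearized at that read. Otherwise let $i$ be `tail`. The producer calls `finish(deq(i-C))` if $i\ge C$, writes its value to $A[i\bmod C]$, posts a request, serves it, and returns `true`. No other thread enqueues, so this request succeeds with position $i$.

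An enqueue transfer now consists only of the closing CAS. Dequeues need not call `finish`, because an element is written before its request is posted and is not overwritten before its dequeue is closed. Transfers no longer nest, so no condition on $C$ is needed.

Finally, split each dequeue cell into two words, each holding a request count and half of an element. A copy reads the array and checks the descriptor as before. For each word whose count is less than `d.s`, it then tries once to install `d.s` and the corresponding half by CAS.

Inductively, both counts equal $s$ when a successful request $s$ closes, and they never decrease. Delayed CAS steps for closed requests therefore fail. While a request is open, its CAS can thus fail only because another helper has installed the same half. So Lemma 10 still holds, and the rest of the analysis is unchanged. This proves case 2 of Theorem 2. ∎
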